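# The Bias of the Nearest Neighbor Empirical Process: A Sharp Lower Bound, a Converse Theorem and an Example

Claude

*Autonomous unpublished manuscript*

**Summary**

Let $\Delta_n$ be the largest null bias of the empirical distribution function in the Bickel–Breiman goodness of fit test. For $m\ge3$ we evaluate $\limsup n^{2/m}\Delta_n$ for every density and every norm on $\mathbb R^m$, with no regularity assumptions. It is finite exactly when $f^{(m-2)/2m}$ has a square integrable gradient. Its smallest value is an explicit positive constant, attained only by a multivariate $t$ density with $m$ degrees of freedom and the matching Euclidean norm. Consequently, for $m\ge4$ there is no density for which the invariance principle can be centered at the uniform distribution. In every dimension we characterize the densities with $\Delta_n=O(n^{-\beta})$, $0<\beta<1$. Finally, we construct a bounded smooth density with $\Delta_n\le n^{-1+o(1)}$ along a subsequence, so the upper limit cannot be replaced by a lower limit.

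*Key Words:* Nearest neighbor distances, goodness of fit, bias, Sobolev inequality.

*A.M.S. Classification:* 62G10, 60F05, 46E35.

## 1. Introduction and Background

A distribution free limit theorem is most useful when its centering is also distribution free. For the nearest neighbor test of Bickel and Breiman (1983), the null limit does not depend on the density, but the centering does. This paper determines when that dependence can be removed.

Let $X_1,\dots,X_n$ be independent with density $f$ on $\mathbb R^m$. Fix a norm, scaled so that its unit ball $K$ has volume 1, and put
$$R_j=\min_{i\ne j}\|X_i-X_j\|,\qquad T_j=nf(X_j)R_j^m,\qquad W_j=e^{-T_j}.$$

**The centering problem:**

Let $\hat H$ be the empirical distribution function of the $W_j$. Under their condition A, recalled below, Bickel and Breiman prove that $\sqrt n(\hat H-E\hat H)$ converges weakly to a centered Gaussian process $Z$ whose law is free of $f$. Their initial conjecture concerned
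$$Y_n(t)=\sqrt n(\hat H(t)-t).$$
They remark, without proof, that the bias has order $n^{-2/m}$ and so prevents this centering when $m>3$. Write
$$b_n(v)=E\hat H(e^{-v})-e^{-v}=P(T_1\ge v)-e^{-v},\qquad \Delta_n=\sup_{v>0}|b_n(v)|.$$

A Taylor expansion supports the remark for regular densities, but it gives no lower bound in general. Smooth variation of $f$ makes $b_n$ negative, while a boundary makes it positive. One may therefore hope that the effects cancel for some density or some norm. We show that they can cancel at infinitely many sample sizes, but never at all large ones.

**A lower bound:**

For $m\ge3$ put $p=2m/(m-2)$, $u=f^{1/p}$ and $\Sigma=\int_Kzz^{\mathsf T}dz$. Define
$$\mathcal E(f)=\frac{p^2}{m}\int\nabla u\cdot\Sigma\nabla u\,dx$$
if the distributional gradient of $u$ is in $L^2$, and $\mathcal E(f)=\infty$ otherwise. We prove that, for every density and norm,
$$\limsup_n n^{2/m}\Delta_n=a_m\mathcal E(f)\ \ge\ a_mc_m,\tag{1.1}$$
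where
$$a_m=\Big(\frac{1+2/m}{e}\Big)^{1+2/m},\qquad c_m=\frac{4m^2}{m^2-4}\left(\frac{\Gamma(\frac m2)\Gamma(\frac m2+1)}{\Gamma(m)}\right)^{2/m}.$$
The bound is attained. In dimension four it reads $\limsup\sqrt n\,\Delta_n\ge4\sqrt2\,e^{-3/2}\approx1.26$.

**The order of the bias:**

Let $S(x,r)$ be the closed ball of radius $r$ about $x$. For $f(x)>0$ put
$$r_\varepsilon(x)=(\varepsilon/f(x))^{1/m},\qquad S_\varepsilon(x)=S(x,r_\varepsilon(x)).$$
Give $[0,\infty)$ the metric $d(a,b)=\min(1,|\log a-\log b|)$, with $d(a,0)=1$ for $a>0$. Let $\omega_\varepsilon^2(x)$ be the Lebesgue average of $d^2(f(x),f(y))$ over $y\in S_\varepsilon(x)$, and set
$$N(\varepsilon)=E\,\omega_\varepsilon^2(X_1).$$
In every dimension, and for $0<\beta<1$, we show that $\Delta_n=O(n^{-\beta})$ if and only if $N(\varepsilon)=O(\varepsilon^\beta)$. The same holds with $o$ in place of $O$. Under A, the initial conjecture is thus true exactly when $N(\varepsilon)=o(\sqrt\varepsilon)$.

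The harder direction derives smoothness from small bias. Comparing sample sizes $n$ and $2n$ isolates the nonlinear part of the bias as the mean of a square. The linear part has no fixed sign, but its integral over scales is a nonnegative energy that controls $N$.

**An example:**

Some comparison of sample sizes is unavoidable. In every dimension and norm we construct a bounded $C^\infty$ density with $\Delta_n\le n^{-1+o(1)}$ along a subsequence. Along that subsequence $Y_n$ does converge to $Z$.

**Earlier work:**

Schilling (1983) studied and tabulated limit laws for the test. The central limit theory has been extended considerably by Chatterjee (2008), Baryshnikov, Penrose and Yukich (2009), and Ebner, Henze and Yukich (2018), with centering at the mean.

The closest results concern the Kozachenko–Leonenko entropy estimate, whose bias is essentially that of $\log T_1$. Delattre and Fournier (2017, Theorem 4 and Remark 5) and Berrett, Samworth and Yuan (2019, Lemma 3) obtain its $n^{-2/m}$ term, assuming smoothness of order greater than two and tail conditions. For suitable norms and densities, the former identify the coefficient as a multiple of $\int f^{-1-2/m}|\nabla f|^2$. Thus the form of $\mathcal E$ for regular densities is already known from their work. What we add, for $\hat H$, is the expansion under the minimal hypothesis, the converse for arbitrary densities, the optimal constant and the example.

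Our passage between difference quotients and gradients follows Bourgain, Brezis and Mironescu (2001). The use of maximal functions along lines in such limits is taken from Nguyen (2006).

The sections are as follows.

- Section 2: the order of the bias
- Section 3: the exact constant
- Section 4: the lower bound and the process $Y_n$
- Section 5: the example
- Appendix: quoted results

**Assumptions and conventions:**

Unless we say otherwise, $f$ is an arbitrary probability density, and $F$ is its distribution. The following condition is needed only when we invoke the invariance principle (Bickel and Breiman, Theorem 5.14).

A: Some version of $f$ is bounded, has $\{f>0\}$ open, and is continuous on that set.

The letter $C$ denotes constants depending only on $m$, the norm and $\beta$. For a function $h$ on $\{f>0\}$, $Eh$ means $\int h\,dF$. Indicators are written $I(\cdot)$.

## 2. The Order of the Bias

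Here $m\ge1$ is arbitrary.

**Theorem 2.1:** *For $0<\beta<1$ let*
$$L_1=\limsup_n n^\beta(|b_n(1)|+|b_n(2)|),\quad L_2=\limsup_n n^\beta\Delta_n,\quad L_3=\limsup_{\varepsilon\to0}\varepsilon^{-\beta}N(\varepsilon).$$
*Then $L_1\le2L_2$, $L_2\le CL_3$ and $L_3\le CL_1$.*

The first inequality is trivial. The next three lemmas give the second, and two more give the third.

Write $x\sim y$ if $f(x),f(y)>0$ and $\frac12\le f(y)/f(x)\le2$. For $f(x)>0$ define
$$\rho_\varepsilon(x)=\frac{F(S_\varepsilon(x))}{\varepsilon},\qquad \xi_\varepsilon(x)=\frac1\varepsilon\int_{S_\varepsilon(x)}(f(y)-f(x))I(x\sim y)\,dy,$$
$$\kappa_\varepsilon(x)=\min\Big\{1,\ \frac1\varepsilon\int_{S_\varepsilon(x)}(f(y)+f(x))I(x\not\sim y)\,dy\Big\}.$$
Let $\pi_\varepsilon(x)$ be the fraction of the volume of $S_\varepsilon(x)$ occupied by points $y\not\sim x$, and put $\Pi(\varepsilon)=\sup_{s\le\varepsilon}E\pi_s$. Since $S_\varepsilon(x)$ has volume $\varepsilon/f(x)$, we have, dropping subscripts,
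$$-\tfrac12\le\xi\le1,\quad \min(1,|\rho-1-\xi|)\le\kappa,\quad \pi\le\kappa,\quad \rho\ge\tfrac12(1-\pi),\quad \pi+\xi^2\le C\omega^2.\tag{2.2}$$
Also, $\varepsilon\rho_\varepsilon(x)$ is nondecreasing in $\varepsilon$.

Given $X_1=x$, the event $T_1\ge v$ has probability $(1-F(S_{v/n}(x)))^{n-1}$. As $|(1-s)^{n-1}-e^{-ns}|\le C/n$ on $[0,1]$,
$$|b_n(v)-E\exp(-v\rho_{v/n})+e^{-v}|\le C/n.\tag{2.3}$$

**Lemma 2.4:** $E\kappa_\varepsilon\le C\,\Pi(14^m\varepsilon)$.

*Proof:* We have $\kappa_\varepsilon\le2\pi_\varepsilon+2\min(1,\tau)$, where
$$\tau(x)=\varepsilon^{-1}F(S_\varepsilon(x)\cap\{f>2f(x)\}).$$
Put
$$\Gamma_y=\{x:\ 2f(x)<f(y),\ F(S(x,\|x-y\|))\le3\varepsilon\}.$$
Then $\min(1,\tau(x))\le\varepsilon^{-1}F\{y:x\in\Gamma_y\}$. This is clear if $F(S_\varepsilon(x))\le3\varepsilon$. Otherwise a smaller concentric ball has mass exactly $3\varepsilon$, of which at most $2\varepsilon$ lies in $\{f\le2f(x)\}$. By Fubini's theorem it suffices to show
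$$F(\Gamma_y)\le C\varepsilon\,\pi_{\varepsilon'}(y),\qquad \varepsilon'=14^m\varepsilon.$$

Let $r=r_\varepsilon(y)$. If $\Gamma_y\subset S(y,14r)$, then $F(\Gamma_y)\le f(y)\operatorname{vol}(\Gamma_y)\le\varepsilon'\pi_{\varepsilon'}(y)$.

If not, take $x\in\Gamma_y$ with $\|x-y\|>14r$. Consider the ball of radius $7r$ whose center lies on the segment from $y$ to $x$, at distance $7r$ from $y$. It is contained in both $S(y,14r)$ and $S(x,\|x-y\|)$. Its mass is at most $3\varepsilon$, so its points $z\sim y$ occupy volume at most $6r^m$. Hence $\pi_{\varepsilon'}(y)\ge(7^m-6)14^{-m}\ge14^{-m}$. On the other hand $F(\Gamma_y)\le3\alpha\varepsilon$ by (A.1). ∎

**Lemma 2.5:** *For $v>0$ and $\varepsilon=v/n$,*
$$|b_n(v)+ve^{-v}E\xi_\varepsilon|\le C(1+v^2)e^{-v/8}(E\xi_\varepsilon^2+E\kappa_\varepsilon)+C\sum_{j\ge0}e^{-2^j/8}\,\Pi(2^j/n)+\frac Cn.$$

*Proof:* The function $\phi(\rho)=\exp(-v\max(\rho,\frac18))$ is bounded by $e^{-v/8}$ and has Lipschitz constant $ve^{-v/8}$. Compare $\phi(\rho_\varepsilon)$ with $\phi(1+\xi_\varepsilon)$ using (2.2), and expand the latter. This gives
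$$|\phi(\rho_\varepsilon)-e^{-v}+ve^{-v}\xi_\varepsilon|\le C(1+v^2)e^{-v/8}(\xi_\varepsilon^2+\kappa_\varepsilon).$$
By (2.3) it remains to bound $E[e^{-\lambda}I(\lambda<v/8)]$, where $\lambda=v\rho_\varepsilon$.

By (2.2), $F\{\rho_s<\frac14\}\le2\Pi(s)$ for all $s$. This settles the case $v<1$. If $v\ge1$ and $\lambda<v/8$, let $j\ge0$ be the least integer with $\lambda<2^j/4$. Then $2^j\le v$, so monotonicity gives $\rho_{2^j/n}\le\lambda/2^j<\frac14$. Moreover $\lambda\ge(2^j-1)/8$. Now sum over $j$. ∎

To study $E\xi_\varepsilon$, write $a=f(x)$, $b=f(y)$ and $V=\|x-y\|^m$. Interchanging $x$ and $y$ and averaging gives
$$E\xi_\varepsilon=\frac1{2\varepsilon}\iint_{x\sim y}(b-a)\,[aI(aV\le\varepsilon)-bI(bV\le\varepsilon)]\,dx\,dy.\tag{2.6}$$
Use polar coordinates $y=x+w^{1/m}r_\varepsilon(x)\theta$, with $\theta\in\partial K$. Then $dy=(\varepsilon/a)\,dw\,\sigma(d\theta)$ for a symmetric probability measure $\sigma$. With $\zeta=b/a-1$, (2.6) becomes
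$$E\xi_\varepsilon=\frac12\int F(dx)\int\sigma(d\theta)\int_0^2\Psi\,I(x\sim y)\,dw,\tag{2.7}$$
where
$$\Psi=\zeta\,[I(w\le1)-I((1+\zeta)w\le1)]-\zeta^2I((1+\zeta)w\le1).$$
If $x\sim y$ and $|\zeta|\le z$, then
$$|\Psi|\le zI(|w-1|\le2z)+z^2.\tag{2.8}$$
The right side has integral at most $6z^2$ over $0\le w\le2$.

**Lemma 2.9:** $|E\xi_\varepsilon|\le CN(4^m\varepsilon)$.

*Proof:* Put $\varepsilon'=4^m\varepsilon$. A pair contributing to (2.6) has $x\sim y$ and $aV,bV\le2\varepsilon$. So $S_\varepsilon(x)$ lies in both $S_{\varepsilon'}(x)$ and $S_{\varepsilon'}(y)$, and fills at least a fraction $4^{-m}/2$ of each. Averaging $d(a,b)\le d(a,f(z))+d(f(z),b)$ over $z\in S_\varepsilon(x)$ yields
$$d(a,b)\le C(\omega_{\varepsilon'}(x)+\omega_{\varepsilon'}(y)).$$
The integrand in (2.6) is symmetric. After taking absolute values we may therefore restrict to $\omega_{\varepsilon'}(y)\le\omega_{\varepsilon'}(x)$, at the cost of a factor 2. For these pairs $|\zeta|\le C\omega_{\varepsilon'}(x)$, and (2.8) gives the result. ∎

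We turn to the converse. The next lemma shows that if $f$ is usually close to its local averages, then large local oscillations are rare.

**Lemma 2.10:** *Let $B>0$. If $E\min(1,(\rho_\varepsilon-1)^2)\le B\varepsilon^\beta$ for all small $\varepsilon$, then $E\kappa_\varepsilon\le CB\varepsilon^\beta$ for all small $\varepsilon$.*

*Proof:* Let $\eta>0$ be a small constant depending only on $m$. Apply Chebyshev's inequality, with threshold $\eta/3$, at the scales $2\eta^{-m}\varepsilon(1+\eta/3)^{-j}$, $j\ge0$. Between these scales use the monotonicity of $s\rho_s$. By inner regularity we obtain a compact set $\Omega\subset\{f>0\}$ with $F(\Omega^c)\le CB\varepsilon^\beta$ and
$$|\rho_s(x)-1|\le\eta\qquad(x\in\Omega,\ 0<s\le2\eta^{-m}\varepsilon).$$

The function $q(x)=\inf\{t:F(S(x,t))\ge\eta^{-m}\varepsilon\}$ is 1-Lipschitz. On $\Omega$ it equals $\eta^{-1}r_\varepsilon(x)(1+O(\eta))$. Therefore
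$$f(x')/f(x)=1+O(\eta)\qquad(x,x'\in\Omega,\ \|x-x'\|\le4r_\varepsilon(x)),\tag{2.11}$$
with implied constants depending only on $m$. In particular such points satisfy $x\sim x'$.

Fix $x\in\Omega$ and let $r=r_\varepsilon(x)$. For $y\in S(x,r)\setminus\Omega$, let $x'$ be a nearest point of $\Omega$, at distance $t\in(0,r]$. Then
$$S(y,t)\subset S(x',2t)\subset S(y,3t)\subset S(x,4r).$$
The middle ball $S(x',2t)$ has mass at least $(1-O(\eta))f(x)2^mt^m$. The interior of $S(y,t)$ misses $\Omega$, so (2.11) gives
$$F(S(x',2t)\cap\Omega)\le(1+O(\eta))f(x)(2^m-1)t^m.$$
For $\eta$ small enough, it follows that $F(S(y,3t)\setminus\Omega)\ge f(x)t^m/2$.

By Vitali's covering lemma, some disjoint subfamily of the balls $S(y,3t)$ has fivefold enlargements covering $S(x,r)\setminus\Omega$. Hence
$$f(x)\operatorname{vol}(S(x,r)\setminus\Omega)\le2\cdot15^m\,F(S(x,4r)\setminus\Omega).$$
Every $y\in S(x,r)$ with $y\not\sim x$ lies outside $\Omega$. Thus
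$$\kappa_\varepsilon(x)\le C\varepsilon^{-1}F(S(x,4r)\setminus\Omega).$$

Finally, $F(S(x,4r))\le2\cdot4^m\varepsilon$. So by (A.1), for each fixed $z$, the points $x\in\Omega$ with $z\in S(x,4r_\varepsilon(x))$ have mass at most $C\varepsilon$. Fubini's theorem gives $E\kappa_\varepsilon\le CF(\Omega^c)$. ∎

**Lemma 2.12:** *For every density, the limit*
$$D(\varepsilon)=\lim_{\varepsilon'\downarrow0}\int_{\varepsilon'}^\varepsilon E\xi_s\,\frac{ds}s$$
*exists and is nonnegative, and $N(\varepsilon)\le E\kappa_\varepsilon+16D(2\varepsilon)$.*

*Proof:* Define instead
$$D(\varepsilon)=\frac12\iint_{x\sim y}(b-a)\Big[\min\Big(\frac b\varepsilon,\frac1V\Big)-\min\Big(\frac a\varepsilon,\frac1V\Big)\Big]dx\,dy,$$
and let
$$Q(\varepsilon)=\frac1\varepsilon\iint_{x\sim y,\ aV\le\varepsilon}(b-a)^2\,dx\,dy.$$
The integrand of $D$ lies between 0 and $(b-a)^2/\varepsilon$. It equals the upper bound when $aV\le\varepsilon/2$, and it vanishes when $aV>2\varepsilon$. Hence
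$$\tfrac14Q(\varepsilon/2)\le D(\varepsilon)\le Q(2\varepsilon).$$
Now $Q(\varepsilon)$ is the expectation of the average of $\zeta^2I(x\sim y)$ over $S_\varepsilon(x)$. So $Q\le1$, and $Q(\varepsilon)\to0$ by Lebesgue's differentiation theorem and bounded convergence. Also $N(\varepsilon)\le E\pi_\varepsilon+4Q(\varepsilon)$, which gives the asserted inequality.

It remains to identify $D$. Integrating first in $s$,
$$\int_{\varepsilon'}^\varepsilon E\xi_s\frac{ds}s=\iint_{x\sim y}(b-a)\Big[\min\Big(\frac a{\varepsilon'},\frac1V\Big)-\min\Big(\frac a\varepsilon,\frac1V\Big)\Big]dx\,dy.$$
The integral of the absolute value is at most $\log(\varepsilon/\varepsilon')$, so we may interchange $x$ and $y$ and average. The result is $D(\varepsilon)-D(\varepsilon')$, and $D(\varepsilon')\to0$. ∎

*Proof of Theorem 2.1:* Let $L_3<B<\infty$. Since $N\le1$, there is $\varepsilon_0>0$ with $N(\varepsilon)\le B\varepsilon^\beta+\varepsilon/\varepsilon_0$ for all $\varepsilon>0$. Insert (2.2) and Lemmas 2.4 and 2.9 into Lemma 2.5. This gives $\Delta_n\le CBn^{-\beta}+O(1/n)$, so $L_2\le CL_3$.

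Now let $L_1<B<\infty$. Apply (2.3) with sample size $n$ and $v=1$, and with sample size $2n$ and $v=2$. Both involve $\rho_{1/n}$. For $1/(n+1)\le\varepsilon\le1/n$ we have
$$(1+1/n)^{-1}\rho_{1/(n+1)}\le\rho_\varepsilon\le(1+1/n)\rho_{1/n},$$
and these factors change $e^{-\rho}$ and $e^{-2\rho}$ by $O(1/n)$, uniformly in $\rho$. Thus, for small $\varepsilon$,
$$|Ee^{-k\rho_\varepsilon}-e^{-k}|\le2B\varepsilon^\beta,\qquad k=1,2.\tag{2.13}$$

Expanding the square gives $E(e^{-\rho_\varepsilon}-e^{-1})^2\le4B\varepsilon^\beta$, and therefore $E\min(1,(\rho_\varepsilon-1)^2)\le CB\varepsilon^\beta$. By Lemma 2.10, $E\kappa_\varepsilon\le CB\varepsilon^\beta$. From (2.2),
$$\xi^2\le2\min(1,(\rho-1)^2)+2\kappa,\qquad |e^{-\rho}-e^{-1}+e^{-1}\xi|\le\kappa+\xi^2.$$
Together with (2.13), these imply $|E\xi_\varepsilon|\le CB\varepsilon^\beta$. Lemma 2.12 now gives $N(\varepsilon)\le CB\varepsilon^\beta$ for small $\varepsilon$. ∎

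## 3. The Exact Constant

At the exponent $\beta=2/m$, Theorem 2.1 can be made exact.

**Theorem 3.1:** *Let $m\ge3$.*

*(i) If $\mathcal E(f)<\infty$, then*
$$\sup_{v>0}\big|n^{2/m}b_n(v)+\mathcal E(f)\,v^{1+2/m}e^{-v}\big|\to0.$$

*(ii) If $\mathcal E(f)=\infty$, then $\limsup_n n^{2/m}(|b_n(1)|+|b_n(2)|)=\infty$.*

Throughout the proof $\delta=\varepsilon^{1/m}$. The exponent $p$ enters through the identity
$$r_\varepsilon(x)/u(x)=\delta f(x)^{-1/2}.\tag{3.2}$$

*Proof of (i):* Changing $f$ on a null set, take for $u$ the version in (A.2). Put
$$G(x,\theta)=f(x)^{-1/2}\sup_{s>0}\frac1s\int_0^s|\theta\cdot\nabla u(x+t\theta)|\,dt,\qquad \ell(x,\theta)=p\,f(x)^{-1/2}\,\theta\cdot\nabla u(x).$$
The Hardy–Littlewood maximal inequality, applied on each line, shows that $G\in L^2(F\times\sigma)$.

Use the coordinates of (2.7), with $0\le w\le2$. By (3.2), for almost every $(x,\theta)$,
$$|u(y)/u(x)-1|\le2\delta G\quad\text{for all }\delta,w,$$
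and $\zeta/\delta\to w^{1/m}\ell$ uniformly in $w$ as $\delta\to0$. Thus $x\sim y$ implies $|\zeta|\le C\delta G$, while $x\not\sim y$ implies $\delta G\ge1/C$. In particular,
$$\Pi(\varepsilon)\le(F\times\sigma)\{\delta G\ge1/C\}=o(\delta^2),$$
and $E\kappa_\varepsilon=o(\delta^2)$ by Lemma 2.4.

Next,
$$\xi_\varepsilon(x)=\int\sigma(d\theta)\int_0^1\zeta\,I(x\sim y)\,dw.$$
Since $\ell$ is odd in $\theta$, we have $\xi_\varepsilon/\delta\to0$ almost everywhere. This ratio is dominated by $C\int G\,d\sigma\in L^2(F)$, so $E\xi_\varepsilon^2=o(\delta^2)$.

Now fix $(x,\theta)$ in (2.7). For small $\delta$, $x\sim y$ for all $w\le2$. The two indicators in the first term of $\Psi$ agree unless $|w-1|=O(\delta)$, and in that range $\zeta=\delta\ell+o(\delta)$ uniformly. Hence $\{w\in[0,2]:(1+\zeta)w\le1\}$ differs from $[0,1-\delta\ell]$ by a set of measure $o(\delta)$. It follows that
$$\delta^{-2}\int_0^2\Psi\,I(x\sim y)\,dw\ \to\ \ell^2-\ell^2\int_0^1w^{2/m}dw=\frac{2\ell^2}{m+2}.$$
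By (2.8) the left side is dominated by $CG^2$. Also $\int\theta\theta^{\mathsf T}d\sigma=\frac{m+2}m\Sigma$, and $\nabla u=0$ almost everywhere on $\{u=0\}$. Therefore
$$\delta^{-2}E\xi_\varepsilon\to\frac1{m+2}\iint\ell^2\,d\sigma\,dF=\mathcal E(f).$$

We have shown that
$$\mu(\varepsilon)=\varepsilon^{-2/m}\big(|E\xi_\varepsilon-\mathcal E(f)\varepsilon^{2/m}|+E\xi_\varepsilon^2+E\kappa_\varepsilon+\Pi(\varepsilon)\big)$$
tends to 0 as $\varepsilon\to0$. It is bounded on $(0,\infty)$, since $|\xi|,\kappa,\pi\le1$. By Lemma 2.5, the quantity under the supremum in (i) is at most
$$C(1+v^2)v^{2/m}e^{-v/8}\mu(v/n)+C\sum_{j\ge0}2^{2j/m}e^{-2^j/8}\mu(2^j/n)+Cn^{2/m-1}.$$
This tends to 0 uniformly in $v$. ∎

*Proof of (ii):* Suppose the upper limit is finite. By Theorem 2.1 there is $B<\infty$ with $N(\varepsilon)\le B\delta^2$ for small $\delta$. We show that $\nabla u\in L^2$.

For $k\ge2$ let
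$$g_k=\max\{0,\min(u-1/k,\ k-u)\}.$$
This function is bounded and vanishes off $U_k=\{1/k<u<k\}$, a set of finite volume. For $x\in U_k$ and every $y$,
$$|g_k(y)-g_k(x)|\le C_k\,d(f(x),f(y)).$$
With $h=\delta k^{-p/m}$, we have $h\le r_\varepsilon(x)\le k^{2p/m}h$ on $U_k$. A pair with $g_k(x)\ne g_k(y)$ has a member in $U_k$, so by symmetry
$$\int_{\mathbb R^m}\int_K|g_k(x+hz)-g_k(x)|^2\,dz\,dx\le C_k'N(\varepsilon)=O(h^2).$$
Divide by $h^2$, apply Plancherel's theorem, and let $h\to0$ using Fatou's lemma. We obtain $\nabla g_k\in L^2$.

It remains to bound these gradients uniformly in $k$. Since $|\log s|\ge\log(1+|s-1|)$ and $|g_k(y)-g_k(x)|\le|u(y)-u(x)|$,
$$d(f(x),f(y))\ge\min\Big\{1,\ p\log\Big(1+\frac{|g_k(y)-g_k(x)|}{u(x)}\Big)\Big\}.$$
Insert this in the definition of $N$, with $y=x+r_\varepsilon(x)z$ and $z\in K$. The resulting integral is unchanged if $g_k$ is replaced by its version from (A.2). By (3.2) and Fatou's lemma,
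$$B\ge p^2\int_{\{f>0\}}\int_K(z\cdot\nabla g_k(x))^2\,dz\,dx=p^2\int\nabla g_k\cdot\Sigma\nabla g_k\,dx.$$
Since $g_k\to u$ in $L^p$, weak compactness in $L^2$ gives $\nabla u\in L^2$. ∎

## 4. The Lower Bound and the Process $Y_n$

**Theorem 4.1:** *Let $m\ge3$. Then (1.1) holds for every density and every norm. Equality with $a_mc_m$ holds if and only if $K$ is an ellipsoid and, almost everywhere,*
$$f(x)=c\,(\lambda^2+\|x-x_0\|^2)^{-m}$$
*for some $x_0$ and $\lambda>0$, where $c$ is the normalizing constant.*

We state the consequences for the test before giving the proofs.

**Corollary 4.2:**

*(a) In any dimension, if A holds, then $Y_n\to Z$ weakly in $D[0,1]$ if and only if $N(\varepsilon)=o(\sqrt\varepsilon)$.*

*(b) If $m\ge4$, there is no density and no norm for which both $Y_n(e^{-1})$ and $Y_n(e^{-2})$ converge in law to variables with mean zero. If $m\ge5$, at least one of these sequences is not tight.*

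*(c) Suppose that A holds and $\mathcal E(f)<\infty$. If $m=3$, then $Y_n\to Z$. If $m=4$, then $Y_n$ converges weakly to*
$$Z(t)-\mathcal E(f)\,t\,|\log t|^{3/2},\qquad\text{where }\ \mathcal E(f)\ge\frac{16}{3\sqrt3}.$$

*Proof of Theorem 4.1:* The maximum of $v^{1+2/m}e^{-v}$ is $a_m$. So the equality in (1.1) follows from Theorem 3.1.

A linear map of determinant 1, applied to both the sample and $K$, leaves $\mathcal E$ unchanged. We may thus assume that $\Sigma$ is $s^2$ times the identity. Among sets of volume 1, the integral $\int|z|^2dz$ is minimized only by the centered Euclidean ball, up to null sets. Hence
$$s^2=\frac1m\int_K|z|^2dz\ge\frac{\Gamma(\frac m2+1)^{2/m}}{\pi(m+2)},$$
with equality only if $K$ is that ball. Moreover $\|u\|_p=1$, so (A.3) gives
$$\mathcal E(f)=\frac{p^2s^2}m\int|\nabla u|^2\ge\frac{p^2}m\cdot\frac{\Gamma(\frac m2+1)^{2/m}}{\pi(m+2)}\cdot\pi m(m-2)\Big(\frac{\Gamma(m/2)}{\Gamma(m)}\Big)^{2/m}=c_m.$$
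The cases of equality follow from those in (A.3), since $f=u^p$. ∎

*Proof of Corollary 4.2:* By (A.1), replacing one observation changes at most $2\alpha+1$ of the $W_j$. The Efron–Stein inequality then gives $\operatorname{Var}Y_n(t)\le C$ for every density. So tightness of $Y_n(t)$ forces its means to be bounded. Convergence in law therefore implies boundedness in $L^2$, and hence convergence of the means.

Since $EY_n(e^{-v})=\sqrt n\,b_n(v)$, part (a) follows from Theorem 2.1 with $\beta=\frac12$ and the Bickel–Breiman invariance principle. Part (b) follows from Theorem 3.1 and $\mathcal E(f)\ge c_m>0$. Part (c) follows from Theorem 3.1(i) and the invariance principle. ∎

*Notes:* 1) For the uniform density on a cube, $N(\varepsilon)$ has exact order $\varepsilon^{1/m}$. So for this density $Y_n\to Z$ only when $m=1$.

2) The test as finally proposed by Bickel and Breiman is centered at $E\hat H$, and its validity is unaffected. Our results show that for $m\ge4$ this centering can never be replaced by $t$.

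## 5. An Example

The lower bound holds along some sequence of sample sizes. We now show that no more can be asserted, even for smooth densities.

**Theorem 5.1:** *For every $m\ge1$ and every norm, there are a bounded $C^\infty$ density $f$ and integers $n_k\to\infty$ such that*
$$\Delta_{n_k}\le n_k^{-1+o(1)}.$$
*In particular $Y_{n_k}\to Z$ weakly, and $\liminf n^{2/m}\Delta_n=0$ if $m\ge3$.*

The idea is to put a little mass in many small, remote bumps. For an observation in one of them, $R_1$ is essentially its distance from the origin, while $f(X_1)$ can be adjusted through the width of the bump. We can thus prescribe the law of $T_1$ on the bumps so as to cancel the bias from the rest of the density.

Let $\mathcal C$ be the class of compactly supported $C^\infty$ densities $h$ such that $h^{1/j}$ is Lipschitz for every integer $j\ge1$. It is closed under translations, dilations and finite mixtures with disjoint supports.

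For each $n$, the class contains a density $\chi$, supported in $K$, that equals a constant $\chi_0$ on a set of $\chi$-probability at least $1-1/n$. Indeed, let $\varphi$ be the smooth step from 0 to 1 given on $(0,1)$ by
$$\varphi(s)=\frac{e^{-1/s}}{e^{-1/s}+e^{-1/(1-s)}}.$$
All its roots $\varphi^{1/j}$ are smooth. Take $\chi$ proportional to $\varphi(k(r^2-|x|^2))$, with $r$ small and $k$ large.

**Lemma 5.2:** *Let $h\in\mathcal C$, $0<q\le\frac12$ and $0<\gamma<1$. For every sufficiently large $n$ there is $h'\in\mathcal C$, bounded by 1, such that $f=(1-q)h+qh'$ has $\Delta_n\le n^{-1+\gamma}$. The support of $h'$ may be taken outside any prescribed bounded set.*

*Proof:* Implied constants may depend on $h,q,\gamma$ and the norm. The support of $h'$ will be at distance greater than 1 from that of $h$.

*The contribution of $h$.* Put $g=(1-q)h$ and $U=\{g\ge n^{-1+\gamma/2}\}$. Then $\int_{U^c}g=O(n^{-1+\gamma/2})$.

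For $x\in U$ and $v\le\log n$, the ball $S_{v/n}(x)$ has radius at most $(n^{-\gamma/2}\log n)^{1/m}$. For large $n$ it therefore misses the support of $h'$. The Lipschitz property of $g^{1/j}$, with $j>2m/\gamma$, shows that $g(y)/g(x)=1+O(n^{-c})$ on this ball, for some $c>0$.

So $P_x(v)=F(S_{v/n}(x))$ is absolutely continuous, with $nP_x'(v)=1+O(n^{-c})$. Given $X_1=x\in U$, the density of $T_1$ on $[0,\log n]$ is
$$(n-1)P_x'(v)(1-P_x(v))^{n-2}=(1+o(1))e^{-v},$$
uniformly in $x$ and $v$. The conditional probability that $T_1>\log n$ is $O(1/n)$.

Consider the measure
$$\nu_0=P(X_1\in U,\ T_1\le\log n,\ T_1\in\cdot\,).$$
It does not depend on the choice of $h'$. For large $n$ its density is at most $(1-q)(1+o(1))e^{-v}\le e^{-v}$. Thus
$$\nu_1(dv)=e^{-v}dv-\nu_0(dv)$$
is a positive measure, with density at most $e^{-v}$ and mass $q+O(n^{-1+\gamma/2})$. We make the bumps supply $\nu_1$.

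*The bumps.* Take $\chi$ as above and an integer $J\ge n^{m+2}\max(1,\chi_0)$. For $1\le i\le J$, let $\tau_i$ be the larger of $1/n$ and the $(i-\frac12)/J$ quantile of the normalized measure $\nu_1$. Then
$$\sup_v\Big|\frac qJ\,\#\{i:\tau_i\le v\}-\nu_1[0,v]\Big|=O(n^{-1+\gamma/2}).\tag{5.3}$$
Choose points $z_i$ with $\|z_i\|=Mn^i$, and define
$$s_i^m=\frac{nq\chi_0\|z_i\|^m}{J\tau_i},\qquad h'(x)=\frac1J\sum_{i=1}^Js_i^{-m}\chi\Big(\frac{x-z_i}{s_i}\Big).$$
We have $s_i\le\|z_i\|/n$, so the bumps are disjoint and $h'\in\mathcal C$. Take $M$ so large that $h$ is supported in $S(0,M)$, that $h'\le1$, and that the bumps are as remote as required.

Condition on $X_1$ lying in bump $i$. Except with probability at most $1/n+n/J+2^{1-n}$, all of the following hold:

- $X_1$ lies in the flat part of the bump;
- no other observation lies in that bump;
- some observation lies in the support of $h$.

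In that case $f(X_1)=\tau_i/(n\|z_i\|^m)$. Points of earlier bumps and of the support of $h$ have norm at most $2\|z_i\|/n$. Points of later bumps have norm at least $(n-1)\|z_i\|$. Hence $R_1=\|z_i\|(1+O(1/n))$, and
$$T_1=\tau_i(1+O(1/n)).$$

Multiplying $v$ by $1+O(1/n)$ changes $\nu_1[0,v]$ by $O(1/n)$, uniformly in $v$. So by (5.3), the distribution function of $T_1$ is within $O(n^{-1+\gamma/2})$ of that of $\nu_0+\nu_1$, which is the exponential law. ∎

*Proof of Theorem 5.1:* Start with any $f_0\in\mathcal C$ and $n_0=2$. At stage $k$ put $q_k=2^{-k}n_{k-1}^{-2}$. Lemma 5.2 provides $n_k>n_{k-1}$ and a density $h_k\le1$ in $\mathcal C$, supported away from $S(0,k)$ and from the support of $f_{k-1}$, such that
$$f_k=(1-q_k)f_{k-1}+q_kh_k\quad\text{satisfies}\quad\Delta_{n_k}(f_k)\le n_k^{-1+1/(k+1)}.$$
Since $\sum q_k<\infty$, the $f_k$ converge to a density $f$ that is a locally finite mixture of $f_0,h_1,h_2,\dots$. It is bounded and $C^\infty$, and so satisfies A.

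For each $k$ we can write $f=(1-q')f_k+q'g$, where $q'\le n_k^{-2}$ and the density $g$ vanishes on the support of $f_k$. With probability at least $1-1/n_k$, all $n_k$ observations come from $f_k$. Given this event, $T_1$ has its law under $f_k$, scaled by the factor $1-q'$. Therefore
$$\Delta_{n_k}(f)\le\Delta_{n_k}(f_k)+O(1/n_k).$$
This proves the bound, and the invariance principle gives $Y_{n_k}\to Z$. ∎

*Note:* For $m\ge3$, Theorem 3.1 forces $\mathcal E(f)=\infty$ for this density. Its normalized bias $n^{2/m}\Delta_n$ therefore has lower limit 0 and upper limit $\infty$.

## Appendix

Besides textbook inequalities, we used the following published results.

**(A.1)** (Bickel and Breiman, Corollary S1 and Theorem A1, based on the cone lemma of Stone (1977).) For each norm on $\mathbb R^m$ there is $\alpha<\infty$ with two properties. In a finite set of distinct points, each point is a nearest neighbor of at most $\alpha$ others. For every distribution $F$ with a density, every $y$ and every $q\ge0$,
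$$F\{x:F(S(x,\|x-y\|))\le q\}\le\alpha q.$$

**(A.2)** (Evans and Gariepy (1992), Chapter 4.) A function $g\in W^{1,2}_{\rm loc}(\mathbb R^m)$ has a version, its precise representative, with the following property. For each direction $\theta$, it is locally absolutely continuous on almost every line parallel to $\theta$, with derivative $\theta\cdot\nabla g$. Also, $\nabla g=0$ almost everywhere on $\{g=0\}$.

**(A.3)** (Aubin (1976), Talenti (1976); see also Lieb (1983) for the cases of equality.) Let $m\ge3$ and $p=2m/(m-2)$. If $u\in L^p$ and $\nabla u\in L^2$, then
$$\int|\nabla u|^2\ge\pi m(m-2)\Big(\frac{\Gamma(m/2)}{\Gamma(m)}\Big)^{2/m}\|u\|_p^2.$$
Equality holds exactly when $u=c(\lambda^2+|x-x_0|^2)^{-(m-2)/2}$.
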